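# Optimal Sharpness of a Smoothed ReLU for Averaged Stochastic Gradient Descent under Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the generalization error of averaged stochastic gradient descent for wide two-layer networks depends on the sharpness $s$ of a swish or GELU approximation of the ReLU. For targets of smoothness $m$ on $\mathbb S^{d-1}$, we prove matching upper and lower bounds for all $m>0$ and all $s\in[1,\infty]$, where $s=\infty$ is the ReLU. The best activation is often not the sharpest one. With ordinary independent initialization and $m>3/2$, the minimax rate after $T$ steps is attained if and only if $s\asymp T^{1/(2m+d-1)}/\log T$ for swish, or $s\asymp T^{1/(2m+d-1)}/\sqrt{\log T}$ for GELU, whereas the ReLU is limited to $T^{-3/(d+2)}$. With symmetric initialization, the same window appears when $m>d$. At this sharpness, a universal learning rate without regularization gives the minimax rate for Hölder targets under every input distribution on the sphere.

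## 1 Introduction

The neural tangent kernel (NTK) (Jacot et al., 2018) reduces the training of a sufficiently wide network to a kernel method. Using this reduction, Nitanda & Suzuki (2021) proved that one pass of averaged stochastic gradient descent (ASGD) on a two-layer network is minimax optimal. Their explicit rate, Corollary 2 of that paper, concerns uniform inputs on $\mathbb S^{d-1}$ and targets of Sobolev smoothness $m\in[d/2,d]$. It uses two devices. The ReLU is replaced by a smooth function whose sharpness $s$ is sufficiently large but unspecified, and the neurons are initialized in cancelling pairs so that the initial function vanishes.

Later studies reduced the width, covered smoother targets, and treated deep networks (Nguyen & Mücke, 2023; Cao et al., 2024; Zhou et al., 2026a,b), in each case for a fixed activation. The second device turned out to matter. Chen et al. (2024) showed that, without it, gradient flow on a wide ReLU network is limited to the rate $T^{-3/(d+2)}$ on $\mathbb S^{d-1}$, however smooth the target is.

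**Motivation.** The statistical effect of the first device appears not to have been examined. The two extremes suggest that it is substantial: the NTK eigenvalues decay faster than any polynomial for each finite $s$, but only polynomially for the ReLU. This leads to our question.

> *How sharp should the smooth approximation of the ReLU be, and can it be too sharp?*

We compute the risk up to constant factors for every sharpness. The approximation can be too sharp, and the right amount of smoothing makes the second device unnecessary.

### 1.1 Contributions

- **Exact rate (Theorem 1).** We obtain the worst-case risk of optimally tuned ASGD, uniformly in $s\in[1,\infty]$, for both initializations. The required width is polynomial in $T$ and independent of $s$.
- **Optimal sharpness (Corollary 1).** For $m>1/2$ we give a necessary and sufficient condition on $s$ for minimax optimality. For smooth targets it determines $s$ up to a constant factor, and swish and GELU then outperform the ReLU by a power of $T$.
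- **General inputs (Theorem 2).** At the optimal sharpness, the rate $T^{-2m/(2m+d-1)}$ holds for every $m>1/2$, with no logarithmic loss. It needs neither uniform inputs, symmetric initialization, regularization, nor a tuned learning rate.

### 1.2 Technical Challenge

Eigenvalue asymptotics for a fixed activation do not answer our question, and neither does the convergence of each eigenvalue as $s\to\infty$. The degrees $k$ that determine the risk exceed $s$ by a logarithmic factor, so $k$ and $s$ grow together. There the eigenvalues are given by exponentially small oscillatory integrals, which we must bound from both sides.

We remove the oscillation by writing the activation as $u/2+F_s(u^2)$. For swish and GELU, every derivative of $F_s$ has constant sign. Rodrigues' formula in the variable $u^2$ then expresses the ratio between a smoothed coefficient and its ReLU counterpart as the mean of a positive random variable. The outcome is the following informal version of Proposition B.

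**Proposition 1 (Informal).** *Uniformly in $k$ and $s$, the NTK eigenvalue of degree $k$ is of order $k^{-d}e^{-\Theta(k/s)}$ for swish and $k^{-d}e^{-\Theta(k\log(1+k/s^2))}$ for GELU.*

This explains the benefit of smoothing. Long training is needed to forget the initial function, but with the ReLU it also fits noise at high frequencies. A finite $s$ suppresses these frequencies in both the kernel and the initial function.

### 1.3 Additional Related Work

The ReLU spectrum was computed by Bach (2017) and Bietti & Mairal (2019). Panigrahi et al. (2020) gave upper bounds on Gram eigenvalues for swish, and Holzmüller & Schölpple (2025) characterized neural kernels for many fixed activations. Bowman & Montúfar (2022) noted how the sharpness of softplus increases the width required in their analysis. Liu et al. (2026) proved near-minimax rates for empirical risk minimization over smooth networks and an approximation-theoretic separation from the ReLU, leaving generalization lower bounds open. Our separation concerns the generalization error of the trained network.

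Rescaling an analytic kernel to learn finitely smooth functions is a known idea (van der Vaart & van Zanten, 2007; Eberts & Steinwart, 2013), and Theorem 2 shows that $s$ can serve as the inverse bandwidth. Haas et al. (2023) used activations depending on the sample size to obtain benign overfitting. The error caused by a random initial function was identified by Zhang et al. (2020), and its exponent for the ReLU is due to Chen et al. (2024).

## 2 Preliminary

Let $d\ge2$, let $\tau$ be the uniform distribution on $\mathbb S^{d-1}$, and let $\rho$ be a distribution on $\mathbb S^{d-1}\times[-1,1]$ with marginal $\rho_X$ and regression function $g_\rho$. An unmarked norm of a function is that of $L_2(\rho_X)$. Put $\langle k\rangle=k+1$. The spherical harmonics of degree $k$ form a space of dimension $N_k\asymp\langle k\rangle^{d-2}$, with projection $\Pi_k$, and
$$\|g\|_{H^m}^2=\sum_{k\ge0}\langle k\rangle^{2m}\|\Pi_kg\|_{L_2(\tau)}^2 .$$

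**Two-layer neural networks.** For a fixed $\gamma\in(0,1]$ and $\Theta=(a_j,b_j,c_j)_{j=1}^M$, let
$$g_\Theta(x)=\frac1{\sqrt M}\sum_{j=1}^Ma_j\,\sigma_s(b_j^\top x+\gamma c_j).$$
The activation is either swish, $\sigma_s(u)=u/(1+e^{-su})$, or GELU, $\sigma_s(u)=u\Phi(su)$, where $\Phi$ is the standard normal distribution function. We set $\sigma_\infty(u)=\max\{0,u\}$ and $\sigma_\infty'(u)=\mathbf 1\{u>0\}$. In all cases $|\sigma_s(u)|\le|u|$ and $|\sigma_s'|\le2$.

**Initialization.** In the *independent* initialization, the $a_j^{(0)}$ are uniform signs and $b_j^{(0)}\sim\tau$, all independent. In the *symmetric* initialization, $M/2$ independent directions from $\tau$ are each used twice, with output weights $+1$ and $-1$. In both cases $c_j^{(0)}=0$.

**Averaged stochastic gradient descent.** We use Algorithm 1 of Nitanda & Suzuki (2021). With independent samples $(x_t,y_t)\sim\rho$,
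$$\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\big(g_{\Theta^{(t)}}(x_t)-y_t\big)\nabla_\Theta g_{\Theta^{(t)}}(x_t)-\eta_t\lambda\big(\Theta^{(t)}-\Theta^{(0)}\big).$$
The output is $g_{\overline\Theta}$, where $\overline\Theta=\sum_{t=0}^T\alpha_t\Theta^{(t)}$. A *schedule* is a deterministic choice of $\lambda\ge0$, learning rates $\eta_t>0$ with $4(6+\lambda)\eta_t\le1$, and weights $\alpha_t\ge0$ summing to one. It is *constant* if $\eta_t=\eta$ and $\alpha_t=1/(T+1)$, as in that paper.

**Risk.** Let $\mathcal E$ be the event that the initialization satisfies two conditions:

1. $1+\|g_{\Theta^{(0)}}\|_\infty\le\log T$;
2. the empirical distribution of the $b_j^{(0)}$ is within $T^{-5}$ of $\tau$ on every intersection of two half-spaces.

For $M\ge T^{16}$, Proposition A gives $\mathbb P(\mathcal E^c)\le Ce^{-c\log^2T}$. We study
$$\mathcal R=\mathbb E\big[\mathbf 1_{\mathcal E}\,\|g_{\overline\Theta}-g_\rho\|^2\big],$$
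with the expectation taken over the initialization and the samples.

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,\gamma,m$ and the constant $D$ below. We always assume that $T$ exceeds a threshold depending on the same quantities. **No constant depends on $s$ or $M$.**

## 3 Main Results: Convergence Rates for Every Sharpness

**Neural tangent kernel.** With $b\sim\tau$, define
$$\kappa^a(x,x')=\mathbb E[\sigma_s(b^\top x)\sigma_s(b^\top x')],\qquad \kappa(x,x')=\kappa^a(x,x')+(x^\top x'+\gamma^2)\,\mathbb E[\sigma_s'(b^\top x)\sigma_s'(b^\top x')].$$
The NTK is $\kappa$, and $\kappa(x,x)\le9$. The effect of smoothing on its spectrum is described by
$$\Psi_s(u)=u/s\quad\text{(swish)},\qquad \Psi_s(u)=u\log(1+u/s^2)\quad\text{(GELU)},\qquad\Psi_\infty=0.$$
Define $\Lambda_s(Q)$ as the positive solution $\Lambda$ of
$$\Lambda\, e^{\Psi_s(\Lambda)}=Q .$$
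Training that would bring a ReLU network up to degree $Q$ brings the smoothed network up to about degree $\Lambda_s(Q)$. Finally, put $L_m=T^{1/(2m+d-1)}$. The minimax rate for smoothness $m$ is $L_m^{-2m}=L_m^{d-1}/T$ (Stone, 1982).

### 3.1 Exact Convergence Rate

**Assumption 1.**

**(A1)** $\rho_X=\tau$ and $\|g_\rho\|_{H^m}\le1$.

**Remark.** The ReLU eigenvalues are of order $\langle k\rangle^{-d}$. Hence the source condition of order $r$ in Nitanda & Suzuki (2021) is (A1) with $m=rd$, up to the radius.

Let $\mathcal R^*$ be the infimum over constant schedules of the supremum of $\mathcal R$ over all $\rho$ satisfying (A1). Set
$$m_*=3/2\quad\text{(independent initialization)},\qquad m_*=d\quad\text{(symmetric initialization)}.$$

**Theorem 1.** *Let $m>0$. For all $s\in[1,\infty]$ and $M\ge T^{16}$,*
$$\mathcal R^*\ \asymp\ T^{-\frac{2m}{2m+d-1}}+\Lambda_s(T^{1/d})^{-2m}+\frac{\Lambda_s(L_{m_*})^{d-1}}{T}.\tag{1}$$
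*The upper bound is attained with $\lambda=0$. Up to a constant, the second term bounds the worst-case risk of every schedule from below. For the independent initialization, so does the third.*

**Remark.** The second term is the cost of an activation that is too smooth, since degrees beyond $\Lambda_s(T^{1/d})$ cannot be learned in $T$ steps. The third is the cost of one that is too sharp. Under independent initialization, it arises because the random initial function must itself be estimated from noisy data. Under symmetric initialization, it comes from the saturation of uniform averaging, for which tail averaging is another remedy (Mücke et al., 2019).

### 3.2 Optimal Sharpness

Define
$$s_T=\frac{T^{1/(2m+d-1)}}{\log T}\quad\text{(swish)},\qquad s_T=\frac{T^{1/(2m+d-1)}}{\sqrt{\log T}}\quad\text{(GELU)}.$$

**Corollary 1.** *Let $m>1/2$ and $M\ge T^{16}$, and let $s\in[1,\infty]$ depend on $T$. Then $\mathcal R^*=O(T^{-2m/(2m+d-1)})$ if and only if*
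$$s=\Omega(s_T)\quad\text{when }m\le m_*,\qquad\qquad s=\Theta(s_T)\quad\text{when }m>m_*.$$

The first case gives the exact meaning of "sufficiently large $s$" for the targets considered by Nitanda & Suzuki (2021). In the second case the risk is not monotone in $s$. For $s=T^\zeta$, Theorem 1 gives $\mathcal R^*=T^{-e+o(1)}$ with the following exponents.

| Range of $\zeta$ | Exponent $e$ | Effect of sharpening |
|---|---|---|
| $0\le\zeta\le\frac1{2m+d-1}$ | $2m\zeta$ | improves the rate |
| $\frac1{2m+d-1}\le\zeta\le\frac1{2m_*+d-1}$ | $1-(d-1)\zeta$ | worsens the rate |
| $\zeta\ge\frac1{2m_*+d-1}$, or the ReLU | $\frac{2m_*}{2m_*+d-1}$ | none |

For example, take $m=d$ and independent initialization. The optimal sharpness gives a rate faster than $T^{-2/3}$ in every dimension, while no schedule gives the ReLU a rate faster than $T^{-3/(d+2)}$.

### 3.3 Optimal Convergence Rate for General Input Distributions

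**Assumption 2.**

**(A1')** $g_\rho$ agrees $\rho_X$-almost everywhere with a function $g$ on the sphere, and one of the following holds:

- $\rho_X$ is arbitrary and $g$ has Hölder norm $\|g\|_{C^m}\le D$;
- $\rho_X\le D\tau$ and $\|g\|_{H^m}\le D$.

**Theorem 2.** *Suppose (A1') holds with $m>1/2$. Take $s=s_T$, $M\ge T^{16}$, and the constant schedule with $\eta=1/24$ and $\lambda=0$. Then, for either initialization,*
$$\mathcal R\lesssim T^{-\frac{2m}{2m+d-1}}.$$

The support of $\rho_X$ need not be regular, and the sharpness is the only parameter that depends on $m$.

## 4 Conclusion

The sharpness of a smoothed ReLU acts as a regularization parameter in the NTK regime. We found its exact effect on the risk of ASGD and showed that its optimal value removes both saturation and the cost of a random initial function. Our lower bounds concern wide networks with stable learning rates, and do not apply to training that leaves the NTK regime. We have not optimized the width $T^{16}$. Deep networks and a trainable sharpness remain to be studied.

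# Appendix

## A Key Results and Proofs of the Main Results

We state four propositions and deduce the main results from them. The propositions are proved in Appendices B–E.

### A.1 Reference Averaged Stochastic Gradient Descent

Let $\mathcal H$ be the RKHS of $\kappa$ on the whole sphere and $K_x=\kappa(x,\cdot)$. Let $\Sigma$ and $\Sigma^a\preccurlyeq\Sigma$ be the integral operators of $\kappa$ and $\kappa^a$ on $L_2(\rho_X)$. Write $g_0=g_{\Theta^{(0)}}$, and put $\iota=1$ for the independent initialization and $\iota=0$ for the symmetric one. At every width,
$$\mathbb E g_0(x)=0,\qquad\mathbb E[g_0(x)g_0(x')]=\iota\,\kappa^a(x,x').\tag{2}$$

The reference iteration uses the same samples and schedule as the network. It starts from $h_0=0$ and is given by
$$r_t=g_0(x_t)+h_t(x_t)-y_t,\qquad h_{t+1}=(1-\eta_t\lambda)h_t-\eta_tr_tK_{x_t},\qquad\bar g=g_0+\sum_{t=0}^T\alpha_th_t .$$
Its risk is $\overline{\mathcal R}=\mathbb E\|\bar g-g_\rho\|^2$.

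**Proposition A.** *If $M\ge T^{16}$, then $\mathbb P(\mathcal E^c)\le Ce^{-c\log^2T}$. Moreover, for every $\rho$, every schedule and every $s\in[1,\infty]$,*
$$\big|\mathcal R^{1/2}-\overline{\mathcal R}^{1/2}\big|\lesssim(\log T)^2/T .$$

All the rates we claim are at least $1/T$, so it suffices to prove them for $\overline{\mathcal R}$.

### A.2 Spectrum of the Kernel

Let $\mu_k$ and $\omega_k$ be the eigenvalues of $\kappa$ and $\kappa^a$ in $L_2(\tau)$ on the harmonics of degree $k$. Define
$$\mathcal N(\nu)=\sum_kN_k\min\{1,\mu_k/\nu\}.$$

**Proposition B.** *For all $s\in[1,\infty]$ and $k\ge0$,*
$$c\langle k\rangle^{-d}e^{-C\Psi_s(\langle k\rangle)}\le\mu_k\le C\langle k\rangle^{-d}e^{-c\Psi_s(\langle k\rangle)},\qquad\omega_k\le\frac{\mu_k}{1+k^2}.$$
*For even $k\ge2$, also $\omega_k\ge c\langle k\rangle^{-d-2}e^{-C\Psi_s(\langle k\rangle)}$.*

The function $\Psi_s$ is convex and nondecreasing, $\Psi_s(1)\le1$, and
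$$A\Psi_s(u)\le\Psi_s(Au)\le A^2\Psi_s(u)\qquad(A\ge1).\tag{3}$$
Thus $\Lambda_s$ is increasing, $\Lambda_s(Q)\le Q$, and $\Lambda_s(AQ)\le A\Lambda_s(Q)$ for $A\ge1$. Since $\Psi_s\le\Psi_1$, we have $\Lambda_s(Q)\to\infty$ as $Q\to\infty$, uniformly in $s$.

**Lemma A.** *There is a constant $\theta\in(0,1)$ such that the following hold for all sufficiently large $Q$, with $\Lambda=\Lambda_s(Q)$ and $\nu=Q^{-d}$.*

*(a) If $\langle k\rangle\le\theta\Lambda$, then $\mu_k\ge\nu(\theta\Lambda/\langle k\rangle)^d$. If in addition $k\ge2$ is even, then $\omega_k\ge Q^{-d-2}$.*

*(b) If $\langle k\rangle\ge\Lambda/\theta$, then $\mu_k\le\nu\big(\Lambda/(\theta\langle k\rangle)\big)^d$. Consequently, $\mathcal N(\nu)\lesssim\Lambda^{d-1}$.*

*(c) $\sup_k\langle k\rangle^{-m}\min\{1,\nu/\mu_k\}\lesssim\nu+\Lambda^{-m}$.*

*(d) $\sum_kN_k\omega_k\min\{1,\nu/\mu_k\}^2\lesssim\nu\Lambda^{d-3}$.*

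*Proof.* By (3), $\Psi_s(\langle k\rangle)\le\theta\Psi_s(\Lambda)$ in (a) and $\Psi_s(\langle k\rangle)\ge\Psi_s(\Lambda)/\theta$ in (b). Since $e^{-\Psi_s(\Lambda)}=\Lambda/Q$, the eigenvalue bounds follow from Proposition B when $\theta$ is small. Then
$$\mathcal N(\nu)\lesssim\Lambda^{d-1}+\Lambda^d\sum_{\langle k\rangle\ge\Lambda/\theta}\langle k\rangle^{-2}\lesssim\Lambda^{d-1}.$$

In (c), only $u=\langle k\rangle\in[1,\theta\Lambda]$ needs an argument. There the quantity is at most a constant times $\nu u^{d-m}e^{C\Psi_s(u)}$. The logarithm of this function is convex in $\log u$, so its maximum is at an endpoint. The endpoint values are $O(\nu)$ and, when $C\theta\le d$, $O(\Lambda^{-m})$.

In (d), each term is at most $2\nu N_k\langle k\rangle^{-2}\min\{\mu_k/\nu,\nu/\mu_k\}$. By (a), the degrees with $\langle k\rangle\le\theta\Lambda$ contribute at most $C\nu\Lambda^{-d}\sum\langle k\rangle^{2d-4}\lesssim\nu\Lambda^{d-3}$. The others contribute at most $C\nu\Lambda^{-2}\mathcal N(\nu)$. ∎

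### A.3 Convergence Rate of the Reference ASGD

Recall the standard identity
$$A_\nu(e):=\inf_{f\in\mathcal H}\big\{\|e-f\|^2+\nu\|f\|_{\mathcal H}^2\big\}=\nu\langle e,(\Sigma+\nu)^{-1}e\rangle.\tag{4}$$

**Proposition C.** *Consider a constant schedule with $\lambda=0$, and put $\nu=1/(\eta T)$.*

*(i) For every $\rho$, we have $\overline{\mathcal R}\lesssim A_\nu(g_\rho)+\nu\mathcal N(\nu)$.*

*(ii) If $\rho_X=\tau$, then*
$$\overline{\mathcal R}\lesssim\sum_k\min\{1,\nu/\mu_k\}^2\big(\|\Pi_kg_\rho\|^2+\iota N_k\omega_k\big)+\mathcal N(\nu)/T.$$

**Proposition D.** *Fix a schedule, and let $S$ be the supremum of $\overline{\mathcal R}$ under (A1).*

*(i) If $\mu_k\le1/T$, then $S\gtrsim\langle k\rangle^{-2m}$.*

*(ii) For the independent initialization, $S\ge\frac1{5T}\sum_{k:\,\omega_k\ge1/T}N_k$.*

*(iii) If the schedule is constant, put $\nu=\max\{\lambda,1/(\eta T)\}$ and $J=\min\{k:\mu_k<\nu\}$. Then*
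$$S\gtrsim\min\{1,\nu\}^2+\langle J\rangle^{-2m}+J^{d-1}/T.$$

### A.4 Convergence Rates of ASGD for Neural Networks

**Proof of Theorem 1: upper bound.** Write $L_*=L_{m_*}$ and $\Lambda_*=\Lambda_s(L_*)$. Define
$$Q_*=L_*^2/\Lambda_*=\Lambda_*e^{2\Psi_s(\Lambda_*)},\qquad Q_m=L_me^{\Psi_s(L_m)},\qquad Q_{\max}=(T/24)^{1/d}.$$
Then $\Lambda_s(Q_m)=L_m$, and (3) gives $\Lambda_s(Q_*)\le2\Lambda_*$. Choose
$$Q=\min\{Q_{\max},\max\{Q_*,Q_m\}\},\qquad\eta=Q^d/T\le1/24,\qquad\lambda=0.$$
Then $\nu=Q^{-d}$, and $\Lambda=\Lambda_s(Q)$ satisfies
$$\min\{L_m,\Lambda_s(T^{1/d})\}\lesssim\Lambda\le\max\{L_m,2\Lambda_*\}.\tag{5}$$
Proposition C(ii) and Lemma A give
$$\overline{\mathcal R}\lesssim\Lambda^{-2m}+\Lambda^{d-1}/T+\nu^2+\iota\nu\Lambda^{d-3}.$$
By (5), the first two terms are bounded by a constant times the right side of (1).

It remains to show that the last two terms are $O(\Lambda^{d-1}/T)$. This is clear if $Q=Q_{\max}$, since then $\nu=24/T$. Otherwise $Q\ge Q_*\ge L_*$ and $Q\Lambda\ge L_*^2$, so $Q^i\Lambda^j\ge L_*^{i+j}$ whenever $i\ge j\ge0$. Hence $Q^{2d}\Lambda^{d-1}\ge L_*^{3d-1}\ge T$, which handles $\nu^2$. If $\iota=1$, then $Q^d\Lambda^2\ge L_{3/2}^{d+2}=T$, which handles the last term.

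**Proof of Theorem 1: lower bound.** For every integer $J\ge0$ we have $\langle J\rangle^{-2m}+J^{d-1}/T\gtrsim L_m^{-2m}$. Thus Proposition D(iii) gives the first term of (1).

For the second term, apply Lemma A(b) with $Q=T^{1/d}$ and $\langle k\rangle=\lceil\Lambda/\theta\rceil$, and then Proposition D(i).

For the third term with independent initialization, take $Q=L_{3/2}=T^{1/(d+2)}$ in Lemma A(a). Every even $k\ge2$ with $\langle k\rangle\le\theta\Lambda_*$ has $\omega_k\ge1/T$, so Proposition D(ii) gives $S\gtrsim\Lambda_*^{d-1}/T$.

For the third term with symmetric initialization, use Proposition D(iii). If $\nu\ge L_d^{-d}$, then $S\gtrsim L_d^{-2d}=L_d^{d-1}/T\ge\Lambda_*^{d-1}/T$. Otherwise, Lemma A(a) with $Q=L_d$ gives $J\ge\lfloor\theta\Lambda_*\rfloor$, and the same bound follows. ∎

**Proof of Corollary 1.** Let $Q=T^a$ with $a>1/(2m+d-1)$. For a fixed $A>0$, the inequality $\Lambda_s(Q)\ge AL_m$ is equivalent to
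$$\Psi_s(AL_m)\le\Big(a-\frac1{2m+d-1}\Big)\log T-\log A .$$
By (3) and the formulas for $\Psi_s$,
$$\Lambda_s(Q)=\Omega(L_m)\iff\Psi_s(L_m)=O(\log T)\iff s=\Omega(s_T).$$
The same equivalences hold with $O$ and $\Omega$ exchanged.

Since $m>1/2$, we may take $Q=T^{1/d}$. So the second term of (1) is $O(L_m^{-2m})$ exactly when $s=\Omega(s_T)$. If $m\le m_*$, the third term is always at most $L_m^{d-1}/T$. If $m>m_*$, taking $Q=L_{m_*}$ shows that it is $O(L_m^{d-1}/T)$ exactly when $s=O(s_T)$. ∎

**Proof of Theorem 2.** Here $\nu=24/T$ and $\Psi_s(L_m)\asymp\log T$. By (3), $\Lambda_s(\nu^{-1/d})\lesssim L_m$, so Lemma A(b) gives $\nu\mathcal N(\nu)\lesssim L_m^{d-1}/T$.

Under (A1') there are polynomials $p_j$ of degree at most $2^j$ with
$$\|g-p_j\|+\|g-p_j\|_{L_2(\tau)}\lesssim2^{-jm}.$$
In the Sobolev case, take orthogonal projections. In the Hölder case, use Jackson's theorem $\inf_{\deg p\le n}\|g-p\|_\infty\lesssim n^{-m}\|g\|_{C^m}$ (Ragozin, 1971).

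Fix a small $\epsilon>0$ and choose $J$ with $2^{J+1}\le\epsilon L_m<2^{J+2}$. Put $p_{-1}=0$. By Proposition B and (3),
$$\|p_J\|_{\mathcal H}\le\sum_{j=0}^J\max_{k\le2^j}\mu_k^{-1/2}\,\|p_j-p_{j-1}\|_{L_2(\tau)}\lesssim T^{C\epsilon}\sum_{j=0}^J2^{j(d/2-m)},$$
with $C$ independent of $\epsilon$. Because $m>1/2$, we have $\max\{0,d-2m\}<d-1$. Hence $\|p_J\|_{\mathcal H}^2\lesssim L_m^{d-1}$ when $\epsilon$ is small enough. Therefore $A_\nu(g_\rho)\lesssim L_m^{-2m}+L_m^{d-1}/T$, and Proposition C(i) completes the proof. ∎

## B Proof of Proposition A

**Probability of $\mathcal E$.** For the independent initialization, the contraction principle gives
$$\mathbb E\|g_0\|_\infty\le4\,\mathbb E\Big\|M^{-1/2}\sum_ja_j^{(0)}b_j^{(0)}\Big\|_2\le4.$$
Changing one neuron changes $\|g_0\|_\infty$ by at most $2/\sqrt M$. McDiarmid's inequality therefore gives $\mathbb P(\|g_0\|_\infty>4+u)\le e^{-u^2/2}$. For the symmetric initialization, $g_0=0$.

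Intersections of two half-spaces form a VC class. So the second condition of $\mathcal E$ fails with probability at most $CM^Ce^{-cMT^{-10}}\le Ce^{-cM^{1/3}}$. This proves the bound on $\mathbb P(\mathcal E^c)$.

**Bound the reference iterates.** We use the potential argument of Cesa-Bianchi et al. (1996). Let $B=1+\|g_0\|_\infty$ and $z_t=g_0(x_t)-y_t$, so that $|z_t|\le B$ and $h_t(x_t)=r_t-z_t$. Every schedule has $\eta_t\le1/24$ and $1-\eta_t\lambda\in[3/4,1]$. Expanding the square and using $2r(r-z)\ge r^2-z^2$ gives
$$\|h_{t+1}\|_{\mathcal H}^2\le\|h_t\|_{\mathcal H}^2-\tfrac38\eta_tr_t^2+\eta_tB^2.$$
Summing and applying the Cauchy–Schwarz inequality, we get for every sample sequence
$$\max_{t\le T}\|h_t\|_{\mathcal H}^2\le TB^2/24,\qquad\sum_{t<T}\eta_t|r_t|\le TB.\tag{6}$$

In the next three steps we work on $\mathcal E$ and write $\ell=\log T\ge B$.

**Bound the error of the initial kernel.** Let $\varphi(x)=\nabla_\Theta g_{\Theta^{(0)}}(x)$. The functions $\sigma_s$ and $\sigma_s'$ are bounded and have bounded variation on $[-1,1]$, uniformly in $s$. Hence $b\mapsto\sigma_s(b^\top x)$ and $b\mapsto\sigma_s'(b^\top x)$ are signed mixtures of half-space indicators with bounded total mass. The second condition of $\mathcal E$ then gives
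$$\sup_{x,x'}|\langle\varphi(x),\varphi(x')\rangle-\kappa(x,x')|\lesssim T^{-5}.\tag{7}$$

**Bound the change of the gradient.** Uniformly in $s\in[1,\infty]$,
$$|\sigma_s'(u+v)-\sigma_s'(u)|\lesssim\min\{1,|v|/|u|\}.$$
For $|v|\ge|u|/2$ this follows from boundedness. Otherwise it follows from $\sup_{w\ne0}|w\sigma_s''(w)|\le C$.

As in Du et al. (2019), we treat the neurons near the kink separately. On $\mathcal E$, the fraction of indices with $|b_j^{(0)\top}x|\le T^{-5}$ is $O(T^{-5})$ for every $x$. Thus, for any parameter displacement $\Delta$,
$$\|\nabla_\Theta g_{\Theta^{(0)}+\Delta}(x)-\varphi(x)\|_2^2\lesssim T^{-5}+T^{10}\|\Delta\|_2^2/M .$$
For $\|\Delta\|_2\le2\sqrt T\ell$, it follows that
$$\|\nabla_\Theta g_{\Theta^{(0)}+\Delta}(x)-\varphi(x)\|_2\lesssim T^{-5/2}\ell,\qquad|g_{\Theta^{(0)}+\Delta}(x)-g_0(x)-\langle\varphi(x),\Delta\rangle|\lesssim T^{-2}\ell^2.\tag{8}$$
The second bound comes from integrating along a segment. This is also valid for the ReLU, because each preactivation is affine along the segment.

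**Compare the two iterations.** Let $D_0=0$ and $D_{t+1}=(1-\eta_t\lambda)D_t-\eta_tr_t\varphi(x_t)$. Then $D_t$ and $h_t$ are linear combinations of the $\varphi(x_i)$ and of the $K_{x_i}$ with the same coefficients. By (6), the absolute values of these coefficients sum to at most $T\ell$. Hence (7) gives
$$\sup_x|\langle\varphi(x),D_t\rangle-h_t(x)|\lesssim T^{-4}\ell,\qquad\|D_t\|_2^2\le\|h_t\|_{\mathcal H}^2+CT^{-3}\ell^2\le T\ell^2.\tag{9}$$

Put $\delta_t=\Theta^{(t)}-\Theta^{(0)}-D_t$, so $\delta_0=0$. Suppose $\|\delta_i\|_2\le1$ for all $i\le t$. By (8) and (9), the residual of the network at step $i\le t$ is
$$\tilde r_i=r_i+\langle\varphi(x_i),\delta_i\rangle+q_i,\qquad|q_i|\lesssim T^{-2}\ell^2.$$
Therefore
$$\delta_{i+1}=\big[(1-\eta_i\lambda)I-\eta_i\varphi(x_i)\varphi(x_i)^\top\big]\delta_i-\eta_iq_i\varphi(x_i)-\eta_i\tilde r_i\big(\nabla_\Theta g_{\Theta^{(i)}}(x_i)-\varphi(x_i)\big).$$
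The matrix in brackets has norm at most one, since $\|\varphi\|_2^2\le9$. Summing and using (6) and (8),
$$\|\delta_{t+1}\|_2\lesssim T\cdot T^{-2}\ell^2+T\ell\cdot T^{-5/2}\ell\lesssim\ell^2/T.$$
This is at most one for large $T$, so the bound holds up to time $T$ by induction. The average $\overline\Theta-\Theta^{(0)}$ lies in the ball where (8) applies. Hence, on $\mathcal E$,
$$\|g_{\overline\Theta}-\bar g\|_\infty\lesssim\ell^2/T.$$

**Remove the indicator.** By (6), $\|\bar g-g_\rho\|_\infty\lesssim\sqrt TB$ for every initialization. Also $\mathbb EB^4\le C$. Thus
$$\mathbb E[\mathbf 1_{\mathcal E^c}\|\bar g-g_\rho\|^2]\lesssim T\,\mathbb P(\mathcal E^c)^{1/2}\lesssim T^{-2}.$$
The triangle inequality finishes the proof. ∎

## C Proof of Proposition C

We follow the bias–variance method of Bach & Moulines (2013), Dieuleveut & Bach (2016) and Jain et al. (2018). We give the details because neither $g_\rho$ nor $g_0$ is assumed to lie in $\mathcal H$.

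**Degrees of freedom.** By Mercer's theorem on the sphere, $\Sigma=\sum_k\Sigma_k$, where $\Sigma_k$ is the integral operator on $L_2(\rho_X)$ of the degree-$k$ part of $\kappa$. It has rank at most $N_k$ and, by the addition formula, trace $N_k\mu_k$. Since $\Sigma\succcurlyeq\Sigma_k$, for every $\rho_X$ we have
$$\operatorname{Tr}\Sigma(\Sigma+\nu)^{-1}\le\sum_k\operatorname{Tr}\Sigma_k(\Sigma_k+\nu)^{-1}\le\mathcal N(\nu).\tag{10}$$

**Decomposition.** Condition on $g_0$, and let $\xi_t=y_t-g_\rho(x_t)$. We have $g_0+h_t-g_\rho=e_t+v_t$, where $e_0=g_0-g_\rho$, $v_0=0$, and
$$e_{t+1}=e_t-\eta e_t(x_t)K_{x_t},\qquad v_{t+1}=v_t-\eta(v_t(x_t)-\xi_t)K_{x_t}.$$
Both recursions have the form $w_{t+1}=w_t-\eta\varepsilon_tK_{x_t}=(I-\eta\Sigma)w_t+\eta\zeta_t$. Here $\zeta_t=\Sigma w_t-\varepsilon_tK_{x_t}$ is a martingale difference.

Define $\psi_j(u)=\eta\sum_{i<j}(1-\eta u)^i$. For $0\le\eta u\le1$,
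$$\frac1{u+1/(\eta j)}\le\psi_j(u)\le\min\{\eta j,1/u\}.\tag{11}$$
The average of $w_0,\dots,w_T$ is
$$\bar w=\frac{\psi_{T+1}(\Sigma)w_0}{\eta(T+1)}+\frac1{T+1}\sum_{t<T}\psi_{T-t}(\Sigma)\zeta_t .$$
Let $\psi(u)=\min\{1/\nu,1/u\}$ and $\Gamma(x)=\|\psi(\Sigma)K_x\|^2$. By the orthogonality of martingale differences,
$$\mathbb E\|\bar w\|^2\le\|\nu\psi(\Sigma)w_0\|^2+\frac1{(T+1)^2}\sum_{t<T}\mathbb E[\varepsilon_t^2\Gamma(x_t)].\tag{12}$$
Moreover, (10) gives $\int\Gamma\,d\rho_X=\operatorname{Tr}\Sigma^2\psi(\Sigma)^2\le2\mathcal N(\nu)$.

**Bound the noise term.** Let $H=K_x\otimes_{\mathcal H}K_x$ with $x\sim\rho_X$, so that $H^2\preccurlyeq9H$. If $\mathbb E[v_t\otimes_{\mathcal H} v_t]\preccurlyeq\eta I$, then
$$\mathbb E[v_{t+1}\otimes_{\mathcal H} v_{t+1}]\preccurlyeq\eta\,\mathbb E(I-\eta H)^2+\eta^2\mathbb EH\preccurlyeq\eta I.$$
By induction, $\mathbb Ev_t(x)^2\le9\eta\le1$ for all $t$ and $x$. So $\mathbb E[\varepsilon_t^2\mid x_t]\le2$ for this recursion, and (12) gives
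$$\mathbb E\|\bar v\|^2\le4\mathcal N(\nu)/T.\tag{13}$$

**Bound the bias term.** For $f\in\mathcal H$, put $z=e_0-f$ and $u_t=e_t-z\in\mathcal H$. The computation leading to (6) gives
$$\|u_{t+1}\|_{\mathcal H}^2\le\|u_t\|_{\mathcal H}^2-\tfrac58\eta e_t(x_t)^2+\eta z(x_t)^2.$$
Take expectations, sum over $0\le t\le T$ using one auxiliary sample, and minimize over $f=u_0$. This yields
$$\mathbb E\|\bar e\|^2\le\frac1{T+1}\sum_{t=0}^T\mathbb E\|e_t\|^2\le2A_\nu(e_0)\le2\|e_0\|^2.\tag{14}$$

**Average over the initialization.** By (2), (4) and (10),
$$\mathbb EA_\nu(e_0)=A_\nu(g_\rho)+\iota\nu\operatorname{Tr}\Sigma^a(\Sigma+\nu)^{-1}\le A_\nu(g_\rho)+\nu\mathcal N(\nu).$$
Together with (13), (14) and $1/T\le\nu$, this proves (i).

If $\rho_X=\tau$, then $\Gamma$ is constant by rotation invariance. So (12) and (14) give
$$\mathbb E\|\bar e\|^2\le\|\nu\psi(\Sigma)e_0\|^2+4\|e_0\|^2\mathcal N(\nu)/T.$$
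By (2), $\mathbb E\|\Pi_ke_0\|^2=\|\Pi_kg_\rho\|^2+\iota N_k\omega_k$ and $\mathbb E\|e_0\|^2\le2$. With (13), this proves (ii). ∎

## D Proof of Proposition D

**Test distributions.** Each degree $k$ contains a harmonic $Y_k$ with $\|Y_k\|=1$ and $\|Y_k\|_\infty\lesssim\sqrt{\log(k+2)}$. To see this, sum an orthonormal basis with independent random signs and divide by $\sqrt{N_k}$. The addition formula and Hoeffding's inequality give $\mathbb P(|Y_k(x)|>u)\le2e^{-u^2/2}$. By Bernstein's inequality for trigonometric polynomials on great circles, $\|Y_k\|_\infty$ is at most twice the maximum over a net of $(C\langle k\rangle)^d$ points. A union bound proves the claim.

We take $y=g_\rho(x)+\xi$, where $\xi$ is independent of $x$ and uniform on $\{\pm1/2\}$. The target is either $g_\rho=0$ or $g_\rho=c\langle k\rangle^{-m}Y_k$. For small $c$, these distributions satisfy $|y|\le1$ and (A1).

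**Proof of (i).** For $g_\rho=c\langle k\rangle^{-m}Y_k$, the identity $\mathbb Eg_0=0$ gives $\mathbb Eh_t=\chi_tg_\rho$, where
$$\chi_0=0,\qquad\chi_{t+1}=\big(1-\eta_t(\lambda+\mu_k)\big)\chi_t+\eta_t\mu_k .$$
With $\bar\chi=\sum_t\alpha_t\chi_t$, Jensen's inequality yields
$$S\gtrsim(1-\bar\chi)^2\langle k\rangle^{-2m}.\tag{15}$$
Since $0\le\chi_t\le T\mu_k/24$, (i) follows.

**Proof of (ii).** This is the coordinatewise bound of Opper & Vivarelli (1999), which for a linear estimator needs only second moments. Take $g_\rho=0$. By linearity,
$$\bar g=g_0+\sum_{t<T}\big(\xi_t-g_0(x_t)\big)W_t,\tag{16}$$
where the functions $W_t$ depend only on the inputs.

Fix a unit harmonic $Y$ of degree $k$ with $\omega_k\ge1/T$. Put $Z=\langle g_0,Y\rangle$ and $w_t=\langle W_t,Y\rangle$. By (2), $\mathbb EZ^2=\omega_k$, and $g_0(x)-ZY(x)$ is uncorrelated with $Z$ for every $x$. Conditionally on the inputs, it follows that
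$$\mathbb E\langle\bar g,Y\rangle^2\ge\omega_k\Big(1-\sum_tw_tY(x_t)\Big)^2+\frac14\sum_tw_t^2\ge\Big(\frac1{\omega_k}+4\sum_tY(x_t)^2\Big)^{-1}.$$
The last step is the Cauchy–Schwarz inequality. By Jensen's inequality, the mean over the inputs is at least $(\omega_k^{-1}+4T)^{-1}\ge1/(5T)$. Summing over an orthonormal basis proves (ii).

**Proof of (iii).** Put $u=\mu_k+\lambda$. Solving the recursion for $\chi_t$ and using (11),
$$1-\bar\chi=\frac\lambda u+\frac{\mu_k}u\cdot\frac{\psi_{T+1}(u)}{\eta(T+1)}\ge\max\Big\{\frac\lambda u,\frac1{1+2\eta Tu}\Big\}\ge\frac{\nu}{3(\mu_k+\nu)}.$$
Applying (15) with $k=0$ and with $k=J$ gives the first two terms.

For the third, take $g_\rho=0$. In (16), the independence of the inputs gives
$$\mathbb E[W_t\mid x_t]=\frac{\psi_{T-t}(\Sigma+\lambda)K_{x_t}}{T+1}.$$
Hence
$$S\ge\frac14\sum_{t<T}\mathbb E\|W_t\|^2\ge\frac1{4(T+1)^2}\sum_{j=1}^T\sum_kN_k\,\mu_k^2\,\psi_j(\mu_k+\lambda)^2.$$
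For $j\ge T/2$ and $k<J$, (11) gives $\mu_k\psi_j(\mu_k+\lambda)\ge\mu_k/(\mu_k+3\nu)\ge1/4$. Therefore $S\gtrsim J^{d-1}/T$. ∎

## E Eigenvalue Analysis: Proof of Proposition B

### E.1 Reduction to One Coefficient

Let $P_k$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$ with $P_k(1)=1$, and put $\hat f(k)=\mathbb E_{b\sim\tau}[f(b^\top x)P_k(b^\top x)]$. The Funk–Hecke formula and the three-term recurrence give $\omega_k=\hat\sigma_s(k)^2$ and, for $k\ge1$,
$$\mu_k=\hat\sigma_s(k)^2+\gamma^2\widehat{\sigma_s'}(k)^2+\frac{k}{2k+d-2}\widehat{\sigma_s'}(k-1)^2+\frac{k+d-2}{2k+d-2}\widehat{\sigma_s'}(k+1)^2\tag{17}$$
(Nitanda & Suzuki, 2021, Appendix E).

Write $\sigma_s(t)=t/2+F_s(t^2)$, so that $\sigma_s'(t)=1/2+2tF_s'(t^2)$. Then $\widehat{\sigma_s'}(0)=1/2$. Hence $\mu_0\in[\gamma^2/4,9]$ and $\mu_1\in[1/(4d),9]$, which settles these two degrees.

For $k\ge2$, parity leaves only one nonzero coefficient of degree $k$:
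$$\beta_s(k)=\hat\sigma_s(k)\quad(k\text{ even}),\qquad\beta_s(k)=\widehat{\sigma_s'}(k)\quad(k\text{ odd}).$$
For the ReLU, $|\beta_\infty(k)|\asymp k^{-d/2-1}$ for even $k$ and $|\beta_\infty(k)|\asymp k^{-d/2}$ for odd $k$ (Bach, 2017, Appendix D). We prove below that
$$ce^{-C\Psi_s(k)}\le\beta_s(k)/\beta_\infty(k)\le Ce^{-c\Psi_s(k)}\qquad(k\ge2).\tag{18}$$

For odd $k\ge3$, (17) reads $\mu_k=\gamma^2\beta_s(k)^2$. For even $k\ge2$, it gives $\mu_k\ge\beta_s(k+1)^2/2$ and bounds $\mu_k$ from above by the squared coefficients of degrees $k-1,k,k+1$. So (18) and (3) imply both bounds on $\mu_k$ and the lower bound on $\omega_k$.

For the upper bound on $\omega_k$, let $Y$ be a unit harmonic of degree $k$, and put $U(b)=\int\sigma_s(b^\top x)Y(x)\,d\tau(x)$. The definition of $\kappa$ gives $\mu_k\ge\mathbb E_{b\sim\tau}[U(b)^2+\|\nabla U(b)\|_2^2]$. On the sphere, $U=\hat\sigma_s(k)Y$. Keeping only the tangential part of the gradient gives
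$$\mu_k\ge\big(1+k(k+d-2)\big)\omega_k\ge(1+k^2)\omega_k.$$

### E.2 A Positive Representation

Fix $k\ge2$ and put
$$l=\lfloor k/2\rfloor,\qquad p=\lceil k/2\rceil,\qquad n=l+(d-1)/2.$$
Then $n\ge3/2$ and $n\asymp p\asymp k$.

We can write $P_k(t)=t^{p-l}q(t^2)$. The polynomial $q$ has degree $l$ and is orthogonal to lower degrees for the weight $w(v)=v^{p-l-1/2}(1-v)^{(d-3)/2}$ on $(0,1)$. By Rodrigues' formula for Jacobi polynomials, $qw$ is a nonzero multiple of $\partial_v^l[v^{p-1/2}(1-v)^{n-1}]$.

The substitution $v=t^2$ shows that $\beta_s(k)$ is a multiple of $\int_0^1F_s^{(p-l)}qw\,dv$. Integrating by parts $l$ times, we obtain
$$\beta_s(k)=C_{k,d}\int_0^1F_s^{(p)}(v)\,v^{p-1/2}(1-v)^{n-1}dv,$$
where $C_{k,d}\neq0$ does not depend on $s$. All boundary terms vanish. This includes the case $F_\infty(v)=\sqrt v/2$, for which they are $O(v)$ at zero.

Since $F_\infty^{(p)}(v)v^{p-1/2}$ is a nonzero constant,
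$$\frac{\beta_s(k)}{\beta_\infty(k)}=\mathbb E\varrho(V),\qquad\text{where}\quad\varrho=\frac{F_s^{(p)}}{F_\infty^{(p)}},\quad\mathbb P(V\ge v)=(1-v)_+^n\ \ (v\ge0).\tag{19}$$

### E.3 Proof of (18) for Swish

Let $h=\pi/s\le\pi$ and $y_j=(2j+1)h$. The partial fraction expansion of $\tanh$ gives
$$F_s(v)=\frac{\sqrt v}2\tanh\frac{s\sqrt v}2=\frac{2h}\pi\sum_{j\ge0}\frac v{v+y_j^2},\qquad F_\infty(v)=\frac1\pi\int_0^\infty\frac v{v+y^2}\,dy.$$
With the decreasing function $G(y)=(v+y^2)^{-p-1}$, it follows that
$$\varrho(v)=\frac{2h\sum_jy_j^2G(y_j)}{\int_0^\infty y^2G(y)\,dy}.$$
Each summand satisfies
$$\frac19\int_{y_j}^{y_j+2h}y^2G(y)\,dy\le2hy_j^2G(y_j)\le16\int_{y_j-h/2}^{y_j}y^2G(y)\,dy.$$
Let $W$ be independent of $V$, with density proportional to $w^{1/2}(1+w)^{-p-1}$ on $(0,\infty)$. Substituting $y^2=vw$, we get
$$\tfrac19\,\mathbb P(VW\ge h^2)\le\mathbb E\varrho(V)\le16\,\mathbb P(VW\ge h^2/4).$$

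**Lower bound.** The substitution $w=w_0+(1+w_0)w'$ shows that $\mathbb P(W\ge w_0)\ge(1+w_0)^{-p}$. Therefore
$$\mathbb P(VW\ge h^2)\ge\mathbb P\Big(V\ge\frac h{1+h}\Big)\,\mathbb P\big(W\ge h(1+h)\big)\ge(1+h)^{-n-2p}\ge e^{-Ck/s}.$$

**Upper bound.** In terms of the beta function,
$$\mathbb E(1+W)^{p/4}=\frac{\mathrm B(3/2,\,3p/4-1/2)}{\mathrm B(3/2,\,p-1/2)},$$
which is bounded over $p\ge1$. By Markov's inequality and $h\le\pi$,
$$\mathbb P(VW\ge h^2/4)\le\mathbb P(V\ge h/2)+\mathbb P(W\ge h/2)\le e^{-nh/2}+C(1+h/2)^{-p/4}\le Ce^{-ck/s}.$$

### E.4 Proof of (18) for GELU

Here $F_s(v)=\sqrt v\,(\Phi(s\sqrt v)-1/2)$, so
$$F_s'(v)=\frac1{2\sqrt{2\pi}}\Big(\int_0^se^{-z^2v/2}dz+se^{-s^2v/2}\Big),\qquad F_\infty'(v)=\frac1{2\sqrt{2\pi}}\int_0^\infty e^{-z^2v/2}dz.$$
Let $X$ be a $\chi^2$ variable with $2p-1$ degrees of freedom, independent of $V$. Differentiating $p-1$ more times in $v$ gives $\varrho(v)=\partial_s[s\,\mathbb P(X\le s^2v)]$. By (19),
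$$\mathbb E\varrho(V)=H(s)+sH'(s),\qquad H(s)=\mathbb P(X\le s^2V)=\mathbb E(1-X/s^2)_+^n .$$

**Lower bound.** Put $\vartheta=(1+k/s^2)^{-1}$, so that $s^2(1-\vartheta)=\vartheta k$. The median of $X$ is at most its mean $2p-1\le k$. Rescaling the density of $X$ therefore gives
$$\mathbb P(X\le\vartheta k)\ge\vartheta^{p-1/2}\,\mathbb P(X\le k)\ge\vartheta^p/2.$$
Since $H'\ge0$,
$$\mathbb E\varrho(V)\ge\mathbb P(V\ge1-\vartheta)\,\mathbb P(X\le\vartheta k)\ge\tfrac12\vartheta^{n+p}\ge\tfrac12e^{-C\Psi_s(k)}.$$

**Upper bound.** Put $Z=nX/s^2$. Since $n-1\ge n/3$,
$$H(s)+sH'(s)\le\mathbb E\big[e^{-Z}+2Ze^{-Z/3}\big]\le C\,\mathbb Ee^{-Z/4}=C\Big(1+\frac n{2s^2}\Big)^{-(p-1/2)}\le Ce^{-c\Psi_s(k)}.$$

This proves (18) for both activations and completes the proof of Proposition B. ∎
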